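# REHEARSE: Optimal Round Compression for Adaptive Scoring under Every Gaussian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian-process search chooses each expensive evaluation from the results of earlier ones. In practice, evaluations are grouped into a few parallel rounds, and existing guarantees do not compare the result with the best sequential policy for the given prior. We determine the worst-case cost of this batching. Our method, REHEARSE, simulates a sequential policy on a posterior sample and performs the requested evaluations as one batch. For every Gaussian prior on $N$ alternatives, $O(\varepsilon^{-2}\log N)$ rounds of $B$ evaluations find the optimum with probability at most $\varepsilon$ below that of any sequential policy with budget $B$. The number of rounds is independent of the budget, the kernel and the noise level. With only $R$ rounds, a budget overhead of $N^{O(1/(\varepsilon R))}$ suffices, and the order $1/R$ of the exponent is optimal. The proofs rest on an adaptive Pinsker inequality for convex partitions of Gaussian space. The same inequality shows that batch entropy search matches the Bayes-optimal policy with a logarithmic budget overhead. At constant noise level, we obtain this guarantee in polynomial time.

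## 1 Introduction

Keyframe selection for long videos must locate relevant frames while scoring only a small part of the video. FORTE (Huang et al., 2026) predicts relevance with a Gaussian process (GP), scores frames adaptively, and exactly optimizes a relevance–coverage objective over the scored pool. To use parallel hardware, it updates the GP in only four rounds. Its authors report that eight rounds improve accuracy by just 0.1 points.

This observation raises a general question: how much of the benefit of adaptive scoring requires many rounds? For arbitrary priors, all of it may. Suppose that a random chain of $N^{1/3}$ frames starts at a known frame, that each score encodes the location of the next frame, and that the chain ends at the best frame. A sequential policy simply follows it. A policy with $\sqrt N$ evaluations is unlikely to hit the chain ahead of its pointers, so it needs $\Omega(N^{1/3})$ rounds.

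Gaussian priors also allow intricate dependencies. An evaluation can be useless by itself and decisive once other evaluations have cancelled a nuisance term. Information about the optimum therefore does not have diminishing returns, and the usual submodular arguments do not apply.

We show that long chains of dependent decisions are nevertheless unnecessary. The score vectors for which a given alternative is optimal form a convex set. This forces any policy that learns about the optimum adaptively to be informative even when its evaluations are chosen from simulated scores. Since the optimum has entropy at most $\log N$, only logarithmically many batches can be informative.

The paper makes four contributions:

- We prove an adaptive Pinsker inequality. It bounds what a sequential policy learns about a convex partition by the mutual information of one nonadaptive batch of the same size.
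- We compress every sequential GP search into $O(\log N)$ rounds, with an arbitrarily small constant loss in success probability.
- We show that the worst-case budget overhead of $R$ rounds is $N^{\Theta(1/R)}$ for $R\le\log N/(4\log\log N)$. Polylogarithmic overhead requires exactly $\Theta(\log N/\log\log N)$ rounds.
- We show that batch entropy search competes with the Bayes-optimal policy for every Gaussian prior, and give a polynomial-time variant for noisy evaluations.

## 2 Related Work

### 2.1 Batched Gaussian-Process Optimization

**Regret bounds.** Parallel GP methods are usually analyzed through the maximum information gain of the kernel (Desautels et al., 2014; Kandasamy et al., 2018; Takeno & Iwazaki, 2026). Doubly logarithmically many batches give near-minimax regret for standard kernels (Li & Scarlett, 2022; Ma et al., 2026). These bounds do not compare an algorithm with the best policy for a particular prior, which can be far better than the worst-case rate.

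**Batch construction.** Simulating a sequential policy to form a batch is due to Azimi et al. (2010). Sugiura et al. (2026) prove regret bounds for a related use of posterior samples. Entropy search (Hennig & Schuler, 2012; Shah & Ghahramani, 2015) maximizes information about the optimum. Our contribution to these methods is a comparison with arbitrary sequential policies, which to our knowledge was not available.

### 2.2 Adaptivity and Convexity

**Limited adaptivity.** Few-round algorithms are known under independence (Agarwal et al., 2019) and adaptive submodularity (Esfandiari et al., 2021). The closest trade-off is that of Ghuge et al. (2021), whose overhead for correlated covering problems is roughly $s^{1/R}$ for a prior supported on $s$ scenarios. Discretizing a GP generally produces exponentially many scenarios. Our bounds depend only on the number of answers. For general priors, maximizing information about the answer can perform poorly (Golovin et al., 2010). For linear estimation under a Gaussian prior, adaptivity is classically unnecessary (Traub et al., 1988), but optimization is nonlinear.

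**Tools.** We use the entropy accounting and the variance-based information measure of Russo & Van Roy (2016; 2018). Lemma 1 is a Gaussian analogue of the bounds on the maximum of a log-concave density by Fradelizi (1997) and Bobkov & Madiman (2011). Its variance deficit is, up to normalization, the convex influence of De et al. (2022). Lemma 2 is related to their Poincaré inequality for symmetric convex sets.

## 3 Method

### 3.1 Problem Formulation and Overview of REHEARSE

A *Gaussian search problem* consists of:

- a standard Gaussian vector $g$ in a finite-dimensional Euclidean space;
- a finite menu of affine functions of $g$, called *evaluations*;
- an *answer* $b=b(g)$ with countably many values, such that every cell $\{g:b(g)=a\}$ is convex.

Let $H<\infty$ be the entropy of $b$. Logarithms are natural unless marked otherwise.

A sequential policy $\Pi$ with budget $B$ makes $B$ evaluations, each chosen from earlier results and a random seed. It then makes a decision and receives a payoff in $[0,1]$ that depends on the decision and on $b$. We write $V(\Pi)$ for its expected payoff and assume that Bayes decisions exist. The main example is the probability of outputting $b$.

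**Keyframe selection.** Give the scores $r_1,\dots,r_n$ of $n$ frames any joint Gaussian distribution. For a set $\mathcal S$ of $K$ frames, the objective of Huang et al. (2026) is
$$F(\mathcal S)=\sum_{t\in\mathcal S}r_t+\beta\,C(\mathcal S),$$
where $C$ is a deterministic coverage reward. Let $b=\mathcal S^\star$ maximize $F$ over all $N=\binom nK$ sets, with ties broken in a fixed order. Each cell is an intersection of halfspaces, and $H\le\log N$.

The case $K=1$, $\beta=0$ is Bayesian optimization on $N$ points. Gaussian observation noise is included by adding one coordinate to $g$ for each possible repetition of an evaluation.

**The algorithm.** REHEARSE takes a policy $\Pi$, a number of rounds $R$ and a multiplicity $M$. Each round has three steps:

1. Draw $M$ independent samples of $g$ from the current posterior.
2. Simulate $\Pi$ from its beginning on each sample, using fresh seeds.
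3. Perform all requested evaluations on the true $g$, as one batch of size at most $MB$.

After the last round, it makes a Bayes decision.

### 3.2 Round Compression

We identify a set $D$ of evaluations with the span of their linear parts and write $P_D$ for the orthogonal projection onto it. Performing these evaluations is equivalent to observing $P_Dg$. For fixed $D$, define
$$\mathcal I(D)=I(b;P_Dg),\qquad J(D)=\mathbb E\,\big\|\mathbb E[P_Dg\mid b]\big\|^2 .$$
The first quantity is mutual information. The second measures how far the answer shifts the mean of the observations.

**Theorem 1 (Adaptive Pinsker inequality).** *Let $Y$ be the transcript, including the seed, of any sequential policy in a Gaussian search problem. Let $D$ be the set of evaluations it requests on an independent copy of $g$. Then*
$$d_{\rm TV}\big(\mathrm{Law}(b,Y),\ \mathrm{Law}(b)\otimes\mathrm{Law}(Y)\big)\le\min\Big\{9\sqrt{\mathbb E\,\mathcal I(D)},\ 51\sqrt{\mathbb E\,J(D)}\Big\}.$$

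For a nonadaptive policy, the first bound is Pinsker's inequality up to a constant. In Theorem 1 the left side concerns an arbitrarily long adaptive computation, while the right side concerns evaluations chosen without seeing any true score.

The proof has two steps. First, log-concavity bounds the likelihood ratio of each answer at every possible observation, in terms of its relative entropy, its mean and its loss of variance. Second, the law of total covariance shows that the variance lost within cells equals the variance between their means. That variance is itself information about the answer.

**Theorem 2 (Logarithmically many rounds).** *In every Gaussian search problem, REHEARSE with $M=1$ has expected payoff at least*
$$V(\Pi)-9\sqrt{H/R}.$$
*The same bound holds, for all budget-$B$ policies $\Pi$ simultaneously, for batch entropy search: in each round, perform the set of at most $B$ evaluations with the largest posterior mutual information about $b$.*

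Thus $\lceil81\varepsilon^{-2}\log N\rceil$ rounds lose at most $\varepsilon$. For keyframes this is $O(\varepsilon^{-2}K\log(en/K))$ rounds. The payoff may be exact recovery, the fraction of optimal frames recovered, or any other bounded measure of agreement with $\mathcal S^\star$.

### 3.3 The Round–Budget Trade-off

Larger batches can replace rounds. Roughly, $M$ simulations yield $\Omega(\log M)$ units of information until one of them is likely to name the true answer.

**Theorem 3 (Any number of rounds).** *Suppose that $\Pi$ outputs $b$ with probability $q$. For $R\ge1$ and $M\ge2$, some simulation made by REHEARSE outputs the true $b$ with probability at least*
$$q-\frac{12H}{R\log M}-\frac{2}{M^{1/4}}.$$

Suppose that scores are exact and that $\Pi$ returns only frames it has scored, as FORTE does. On the event in Theorem 3, the scored pool contains $\mathcal S^\star$. The exact algorithm of Huang et al. (2026) then returns a set that is optimal over the entire video. Success probability $q-\varepsilon$ is reached with
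$$M=\left\lceil\max\{N^{24/(\varepsilon R)},\ (4/\varepsilon)^4\}\right\rceil .$$

**Theorem 4 (Lower bound).** *For every $N=2^h$, there is a centered Gaussian prior on $N$ frames with the following properties. A sequential policy finds the best frame with probability at least $0.99$ using $h+1$ exact evaluations. Every $R$-round policy that succeeds with probability at least $1/2$ needs batches of size at least $N^{1/R}/(64R)$.*

Fix $\varepsilon\le0.49$ and take $K=1$. For $R\le\log N/(4\log\log N)$, Theorems 3 and 4 show that the worst-case overhead is $N^{\Theta(1/R)}$. They also show that $\Theta(\log N/\log\log N)$ rounds are necessary and sufficient for polylogarithmic overhead.

### 3.4 Near-Optimal Selection and Efficient Batches

A policy may find a nearly optimal set without identifying $\mathcal S^\star$. It can still be compressed, with a logarithmic loss in accuracy.

**Theorem 5 (Near-optimal selection).** *Suppose that a policy with $B$ exact evaluations returns a scored set within $\eta>0$ of $\max F$ with probability at least $1-\delta$. Let $s^2=\max_{\mathcal S}\operatorname{Var}F(\mathcal S)$. Then*
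$$R=\left\lceil81\delta^{-2}\log\big(5N(1+s/\eta)\big)\right\rceil$$
*rounds of $B$ evaluations suffice to return a set within $(2+32\log(2N/\delta))\,\eta$ of $\max F$ with probability at least $1-34\delta$.*

REHEARSE needs a policy to simulate, and entropy search needs an optimization over batches. With noisy evaluations, maximizing a concave relaxation of $J$ avoids both.

**Theorem 6 (Polynomial-time comparison with the Bayes-optimal policy).** *Suppose that the scores have prior variances at most $1$ and that each evaluation has independent Gaussian noise of variance $\sigma^2>0$. Let $q_B$ be the largest probability of identifying $\mathcal S^\star$ with $B$ sequential evaluations. A randomized algorithm succeeds with probability at least $q_B-\varepsilon$ using*
$$O\big((1+\sigma^{-2})\,\varepsilon^{-2}\log N\big)$$
*rounds of $B$ evaluations. Its expected number of arithmetic operations and Gaussian samples is polynomial in $n,N,B,1/\sigma$ and $1/\varepsilon$.*

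The running time is polynomial for Bayesian optimization on an explicit domain, and for every fixed number of keyframes.

## 4 Conclusion

Under every Gaussian prior, a search for the optimum can be compressed into logarithmically many rounds, and we have determined the order of the exponent in the cost of using fewer. Batch entropy search achieves the logarithmic bound without knowing the optimal policy.

The guarantees assume a correctly specified prior and allow a larger total budget. Their constants are too large to certify four rounds in practice. They concern the scoring objective, whose improvement need not improve downstream answers (Zhang et al., 2026). We do not know whether the accuracy loss in Theorem 5 is necessary.

## Appendix

The proofs are arranged in three parts:

1. Appendix A proves the adaptive Pinsker inequality.
2. Appendix B proves the upper and lower bounds on rounds.
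3. Appendix C treats near-optimal selection and efficient batches.

## A Convex Cells and the Adaptive Pinsker Inequality

Write $\gamma$ for the standard Gaussian measure. We use four published facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** A probability measure with a log-concave density relative to $\gamma$ has covariance at most $\mathbf I$ (Brascamp & Lieb, 1976).
- **(F3)** A log-concave law on $\mathbb R$ with mean zero and variance $v$ gives $[0,\infty)$ mass at least $1/e$. Its density is at most $v^{-1/2}$ (Lovász & Vempala, 2007).
- **(F4)** A smooth Lipschitz function satisfies $\mathbb E_\gamma|f-\mathbb E_\gamma f|\le\sqrt{\pi/2}\,\mathbb E_\gamma\|\nabla f\|$ (Pisier, 1986).

If $\nu$ has mean $c$ and $\nu_0$ is its centered translate, a change of variables gives
$$\mathrm{KL}(\nu\|\gamma)=\tfrac12\|c\|^2+\mathrm{KL}(\nu_0\|\gamma)\ge\tfrac12\|c\|^2. \tag{1}$$

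### A.1 Log-Concave Likelihood Ratios

Let $\nu=\rho\gamma$ be a probability measure on $\mathbb R^k$, with $\rho$ bounded and log-concave. Let $c$ be its mean, and put
$$\kappa=\mathrm{KL}(\nu\|\gamma),\qquad d=\operatorname{tr}(\mathbf I-\operatorname{Cov}\nu)\ge0 .$$

**Lemma 1 (Affine envelope).** *For almost every $x$,*
$$\log\rho(x)\le\kappa+d+\langle c,x\rangle-\|c\|^2 .$$

*Proof.* First suppose that $\rho$ is smooth and positive with bounded gradient, and let $\phi=\log\rho$. Gaussian integration by parts gives
$$\mathbb E_\nu\nabla\phi(z)=c,\qquad \mathbb E_\nu\langle\nabla\phi(z),z\rangle=\mathbb E_\nu\|z\|^2-k=\|c\|^2-d. \tag{2}$$
By concavity,
$$\phi(x)\le\phi(z)+\langle\nabla\phi(z),x-z\rangle. \tag{3}$$
Averaging (3) over $z\sim\nu$ proves the claim, since $\mathbb E_\nu\phi=\kappa$.

In general, let $\rho_\theta(x)=\mathbb E_{z\sim\gamma}\,\rho(\theta x+\sqrt{1-\theta^2}z)$ for $0<\theta<1$. This function has the required regularity and is log-concave by (F1). It is the density, relative to $\gamma$, of $\theta X+\sqrt{1-\theta^2}Z$ for independent $X\sim\nu$ and $Z\sim\gamma$. That law has mean $\theta c$, deficit $\theta^2d$, and relative entropy at most $\kappa$ by data processing. As $\theta\uparrow1$, we have $\rho_\theta\to\rho$ in $L^1(\gamma)$. Pass to an almost everywhere convergent subsequence. ∎

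The next lemma is needed only for the bound involving $J$.

**Lemma 2 (Small variance deficit).** *If $d\le1/100$, then $\kappa\le\frac12\|c\|^2+56d$.*

*Proof.* The centered translate of $\nu$ has density $\rho(x+c)e^{-\langle c,x\rangle-\|c\|^2/2}$. This is log-concave, and it is essentially bounded by Lemma 1. By (1), it therefore suffices to show that $\rho\le e^{56d}$ almost everywhere when $c=0$. The preceding approximation lets us assume that $\rho$ is smooth and positive with bounded gradient.

Let $\phi^*=\sup\phi$ and $W=\{\phi\ge\phi^*-6d\}$. Lemma 1 gives $\mathbb E_\nu(\phi^*-\phi)\le d$, so $\nu(W)\ge5/6$.

By (F2), every unit direction $u$ has variance at least $1-d$. Hence (F3) gives
$$\nu\{z:\langle u,z\rangle\ge1/6\}\ge\frac1e-\frac1{6\sqrt{1-d}}>\frac16 .$$
By separation, the closed convex set $W$ contains the ball of radius $1/6$ about the origin.

Apply (3) with $x=-\nabla\phi(z)/(6\|\nabla\phi(z)\|)$, or with $x=0$ if the gradient vanishes. Since $\phi(z)-\phi(x)\le6d$,
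$$\tfrac16\|\nabla\phi(z)\|\le6d-\langle\nabla\phi(z),z\rangle .$$
By (2), $\mathbb E_\gamma\|\nabla\rho\|=\mathbb E_\nu\|\nabla\phi\|\le42d$. Then (F4) gives $d_{\rm TV}(\nu,\gamma)\le27d$, and so
$$(1-33d)\,\nu(W)\le\gamma(W)\le e^{6d-\phi^*}\nu(W).$$
It follows that $\phi^*\le6d-\log(1-33d)\le56d$. ∎

### A.2 Exposure of an Answer

For each answer $a$ with $p_a=\mathbb P(b=a)>0$, write $\mathbb P_a=\mathbb P(\,\cdot\mid b=a)$. Let $c_a$ and $\Sigma_a$ be the mean and covariance of $g$ under $\mathbb P_a$. Convexity of the cell and (F2) give $\Sigma_a\preceq\mathbf I$.

For a fixed subspace $D$, the density of $P_Dg$ under $\mathbb P_a$, relative to the standard Gaussian on $D$, is
$$\rho_{a,D}(z)=\mathbb P(b=a\mid P_Dg=z)/p_a .$$
It is bounded, and it is log-concave by (F1). Let $\kappa_D(a)$ be its relative entropy. Define the *exposure* of $a$ to $D$ by
$$Q_D(a)=\kappa_D(a)+\operatorname{tr}\big(P_D(\mathbf I-\Sigma_a)\big).$$

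**Lemma 3 (Average exposure).** *The exposure is nonnegative and nondecreasing in $D$. Moreover,*
$$J(D)\le2\,\mathcal I(D),\qquad \sum_ap_aQ_D(a)\le3\,\mathcal I(D),\qquad \sum_ap_a\min\{1,Q_D(a)\}\le101\,J(D).$$

*Proof.* The first assertion follows from data processing and $\Sigma_a\preceq\mathbf I$. We have
$$\mathcal I(D)=\sum_ap_a\kappa_D(a),\qquad J(D)=\sum_ap_a\|P_Dc_a\|^2,$$
so (1) gives $J(D)\le2\mathcal I(D)$. The law of total covariance reads
$$\sum_ap_a(\mathbf I-\Sigma_a)=\sum_ap_ac_ac_a^\top. \tag{4}$$
Thus the average exposure equals $\mathcal I(D)+J(D)\le3\mathcal I(D)$.

Finally,
$$\min\{1,Q_D(a)\}\le\tfrac12\|P_Dc_a\|^2+100\operatorname{tr}\big(P_D(\mathbf I-\Sigma_a)\big).$$
This follows from Lemma 2 when the trace is at most $1/100$, and is immediate otherwise. Average over $a$ and use (4). ∎

### A.3 Change of Measure along an Adaptive Run

Run $\Pi$ on $g$. Let $D_t$ be the span of its first $t$ evaluations and $\mathcal G_t$ the information in its seed and first $t$ results. Then $D_{t+1}$ is $\mathcal G_t$-measurable.

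Fix an answer $a$. Given the seed, the event that a specified sequence of evaluations is requested depends only on the results of those evaluations. Consequently, the likelihood ratio of $\mathbb P_a$ to $\mathbb P$ on $\mathcal G_t$ is
$$L_t=\rho_{a,D_t}(P_{D_t}g).$$
Put
$$Q_t=Q_{D_t}(a),\qquad Z_t=\exp\big(\langle P_{D_t}c_a,g\rangle-\|P_{D_t}c_a\|^2\big).$$

**Lemma 4 (Stopped likelihood ratio).** *For every stopping time $\tau\le B$,*
$$L_\tau\le e^{Q_\tau}Z_\tau\ \text{ a.s.},\qquad \mathbb EZ_\tau^2=1,\qquad \mathbb E(Z_\tau-1)^2\le4\,\mathbb EQ_\tau .$$

*Proof.* The menu spans only finitely many subspaces. Lemma 1 therefore applies almost surely to all of them at once, which gives the first claim.

Orthonormalize the evaluations in the order requested, obtaining vectors $e_t$. Set $e_t=0$ for a redundant evaluation. Each $e_t$ is $\mathcal G_{t-1}$-measurable. When it is nonzero, $\xi_t=\langle e_t,g\rangle$ is conditionally standard normal under $\mathbb P$. With $\lambda_t=\langle e_t,c_a\rangle$,
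$$Z_t^2=\exp\Big(\sum_{i\le t}(2\lambda_i\xi_i-2\lambda_i^2)\Big)$$
is a martingale of mean one. Optional stopping gives the second claim.

Optional stopping also gives $\mathbb E\log Z_\tau=-\mathbb E\|P_{D_\tau}c_a\|^2$. Using $Z_\tau\ge1+\log Z_\tau$ and (1),
$$\mathbb E(Z_\tau-1)^2=2(1-\mathbb EZ_\tau)\le2\,\mathbb E\|P_{D_\tau}c_a\|^2\le4\,\mathbb EQ_\tau.\qquad∎$$

For $s>0$, define
$$\tau_s=\max\{t\le B:Q_t\le s\}.$$
This is a stopping time, because $Q_t$ is nondecreasing, $Q_0=0$, and $Q_{t+1}$ is known at time $t$. Lemma 4 and Cauchy–Schwarz give
$$\mathbb P_a(\mathcal E)\le e^s\sqrt{\mathbb P(\mathcal E)}\qquad\text{for every }\mathcal E\in\mathcal G_{\tau_s}. \tag{5}$$

*Proof of Theorem 1.* Fix $a$. Let $\tau=\tau_1$ and $\bar Q_a=\mathbb E\min\{1,Q_B\}$. Then $\mathbb P(\tau<B)\le\bar Q_a$ and $\mathbb EQ_\tau\le\bar Q_a$.

Since $\mathbb EL_\tau=1$, the total variation distance between the laws of $Y$ under $\mathbb P_a$ and $\mathbb P$ satisfies
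$$
\begin{aligned}
\mathbb E(1-L_B)_+
&\le\mathbb P(\tau<B)+\mathbb E(1-L_\tau)_+\\
&=\mathbb P(\tau<B)+\mathbb E(L_\tau-1)_+\\
&\le\bar Q_a+\mathbb E\big[(e^{Q_\tau}-1)Z_\tau\big]+\mathbb E|Z_\tau-1|.
\end{aligned}
$$
On $[0,1]$ we have $e^x-1\le2\sqrt x$. By Lemma 4 and Cauchy–Schwarz, each of the last two terms is at most $2\sqrt{\bar Q_a}$. The sum is therefore at most $5\sqrt{\bar Q_a}$.

Averaging over $a$ bounds the distance in the theorem by $5\sqrt{\sum_ap_a\bar Q_a}$. Each $\bar Q_a$ is an expectation under the unconditioned law, under which $D_B$ has the same distribution as the simulated set $D$. Lemma 3 gives
$$\sum_ap_a\bar Q_a\le\min\{3\,\mathbb E\mathcal I(D),\ 101\,\mathbb EJ(D)\}.$$
Finally, $5\sqrt3<9$ and $5\sqrt{101}<51$. ∎

## B Round-Complexity Guarantees

### B.1 Upper Bounds

Let $\mathcal F_i$ be the history of a batched algorithm after $i$ rounds, including its random draws so far. Given $\mathcal F_i$, the projection of $g$ onto the observed span is known, and its orthogonal component is standard Gaussian. Sections of convex cells are convex. The conditional problem is therefore again a Gaussian search problem, and Appendix A applies to it.

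Let $I_i$ be the posterior mutual information of the next batch, averaged over its random choice given $\mathcal F_i$. That choice is conditionally independent of $g$, so
$$\sum_{i=0}^{R-1}\mathbb EI_i=H-H(b\mid\mathcal F_R)\le H. \tag{6}$$

For comparison, imagine running $\Pi$ on the true $g$ with an independent seed. Given $\mathcal F_i$, this is a sequential policy for the conditional problem. The simulations in round $i+1$ are independent copies of it.

*Proof of Theorem 2.* Let $V_i$ be the conditional expected payoff of a Bayes decision given $\mathcal F_i$. Then $\mathbb EV_i$ is nondecreasing in $i$.

A decision that is conditionally independent of $b$ earns at most $V_i$. Since payoffs lie in $[0,1]$, Theorem 1 gives
$$V(\Pi)\le\mathbb EV_i+9\,\mathbb E\sqrt{I_i}\le\mathbb EV_R+9\sqrt{\mathbb EI_i}.$$
This holds for REHEARSE by construction. It also holds for entropy search, whose batch is at least as informative as any simulated batch. By (6), some $i$ has $\mathbb EI_i\le H/R$. ∎

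*Proof of Theorem 3.* Condition on $\mathcal F_i$, and set $s=\frac14\log M$. Fix an answer $a$ and an event $\mathcal E\in\mathcal G_{\tau_s}$ with $\mathbb P_a(\mathcal E)=x$. By (5), $\mathbb P(\mathcal E)\ge x^2/\sqrt M$.

The probability that $\mathcal E$ occurs in at least one of the $M$ simulations is therefore at least
$$1-e^{-\sqrt Mx^2}\ge x-xe^{-\sqrt Mx^2}\ge x-M^{-1/4}. \tag{7}$$
We apply (7) to the events
$$\mathcal X_a=\{\tau_s<B\},\qquad \mathcal Y_a=\{\tau_s=B\text{ and }\Pi\text{ outputs }a\}.$$

If a simulation satisfies $\mathcal X_a$, then by monotonicity the whole batch has exposure greater than $s$ for $a$. Lemma 3 gives
$$3I_i\ge s\Big(\sum_ap_a\mathbb P_a(\mathcal X_a)-M^{-1/4}\Big).$$

Let $q_i$ be the conditional success probability of $\Pi$. Then
$$q_i\le\sum_ap_a\big(\mathbb P_a(\mathcal X_a)+\mathbb P_a(\mathcal Y_a)\big).$$
The simulations are conditionally independent of the true $b$. By (7), one of them outputs $b$ with conditional probability at least
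$$\sum_ap_a\mathbb P_a(\mathcal Y_a)-M^{-1/4}\ge q_i-\frac{12I_i}{\log M}-2M^{-1/4}.$$
Take expectations, use $\mathbb Eq_i=q$, and choose $i$ with $\mathbb EI_i\le H/R$. ∎

### B.2 Lower Bound

*Proof of Theorem 4.* Identify the frames with the leaves $x\in\{0,1\}^h$ of a binary tree. Give each nonroot node $u$ an independent standard Gaussian $\xi_u$, and set
$$r_x=\sum_{j=1}^h\theta^j\xi_{x_1\cdots x_j}.$$
As $\theta\downarrow0$, the order of the scores almost surely becomes the lexicographic order of the sequences $(\xi_{x_1},\xi_{x_1x_2},\dots)$. Fix $\theta$ so that the two orders agree with probability at least $0.99$. On that event, the best frame is the leaf $G$ reached by always moving to the child with the larger variable.

**Sequential search.** Score any leaf. For $j=1,\dots,h$, flip bit $j$ of the current leaf, score the new leaf, and keep the better one. When the orders agree, the current leaf shares its first $j$ bits with $G$ after step $j$. This uses $h+1$ evaluations.

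**Batched search.** Suppose that each round has at most $m\ge1$ evaluations. Strengthen an evaluation so that it *opens* every proper ancestor of the leaf, revealing the variables of both its children.

Let $\ell_i$ be the depth of the first unopened node on the path to $G$ after round $i$. No variable strictly below this node has been revealed. Given the history, the remaining bits of $G$ are therefore uniform.

To have $\ell_{i+1}-\ell_i>j$, some evaluated leaf must agree with $G$ on the next $j$ bits. This has probability at most $m2^{-j}$. Taking $j=\lceil\log_2(8Rm)\rceil$ and a union bound gives
$$\ell_R\le R\log_2(16Rm)$$
with probability at least $7/8$.

If $m<N^{1/R}/(64R)$, the right side is less than $h-2$. On this event, any output equals $G$ with conditional probability at most $1/4$. The probability of finding the best frame is thus at most $1/8+1/4+0.01<1/2$. ∎

## C Near-Optimal Selection and Efficient Batches

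### C.1 From the Optimal Value to a Near-Optimal Set

*Proof of Theorem 5.* Write $F^\star=\max F$ and use the refined answer
$$b=\big(\mathcal S^\star,\lfloor F^\star/\eta\rfloor\big).$$
Its cells are convex, because $F^\star$ is affine on each cell of $\mathcal S^\star$.

The Gaussian Poincaré inequality gives $\operatorname{Var}F^\star\le s^2$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$. Hence
$$H\le\log\big(5N(1+s/\eta)\big).$$

The sequential policy knows the value of its output. It can therefore name two consecutive integers that include $\lfloor F^\star/\eta\rfloor$ with probability at least $1-\delta$. By Theorem 2, REHEARSE produces an interval of length $2\eta$ that contains $F^\star$ with probability at least $1-2\delta$.

Given the final history, write $F(\mathcal S;g)=m_{\mathcal S}+\langle v_{\mathcal S},g\rangle$, where $g$ now denotes the unobserved Gaussian component. Draw an independent copy $g'$ and return its optimal set $\mathcal S'$. Let $v=v_{\mathcal S'}$.

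For the analysis, draw another independent copy $\zeta$ and put
$$\Lambda=\sqrt{2\log(2N/\delta)},\qquad t=\frac1{2\Lambda},\qquad g''=\sqrt{1-t^2}\,g'+t\zeta .$$
Each of $F^\star(g)$, $F^\star(g')$ and $F^\star(g'')$ misses the interval with probability at most $2\delta$.

Call a vector $z$ *regular* if $|\langle v_{\mathcal S},z\rangle|\le\Lambda\|v_{\mathcal S}\|$ for every $\mathcal S$. Each of $g$ and $g'$ is irregular with probability at most $\delta$.

Suppose that $g'$ is regular and $\|v\|>8\Lambda\eta$. With conditional probability greater than $1/7$, we have $\langle v,\zeta\rangle\ge\|v\|$. In that case,
$$F^\star(g'')-F^\star(g')\ge\langle v,g''-g'\rangle\ge(t-t^2\Lambda)\|v\|>2\eta .$$
The last event has probability at most $4\delta$. So the probability that $g'$ is regular and $\|v\|>8\Lambda\eta$ is at most $28\delta$.

Outside events of total probability $34\delta$, both $g$ and $g'$ are regular, both their optimal values lie in the interval, and $\|v\|\le8\Lambda\eta$. Then
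$$F^\star(g)-F(\mathcal S';g)=F^\star(g)-F^\star(g')+\langle v,g'-g\rangle\le(2+16\Lambda^2)\eta.\qquad∎$$

### C.2 Computing an Informative Batch

*Proof of Theorem 6.* In a given round, write the posterior scores as $\mu+Ag$, with $g$ standard Gaussian in $\mathbb R^n$. The rows $a_t^\top$ of $A$ have norm at most $1$. Let $\Gamma=\sum_ap_ac_ac_a^\top$ for this posterior.

A batch with $x_t$ fresh evaluations of frame $t$ has
$$J(x)=\operatorname{tr}\Big[\Gamma\Big(\mathbf I-\big(\mathbf I+\sigma^{-2}\textstyle\sum_tx_ta_ta_t^\top\big)^{-1}\Big)\Big].$$
Extend this formula to real $x\ge0$ with $\sum_tx_t=B$.

**Concavity.** The formula is linear in $\Gamma$. For $\Gamma=cc^\top$, it equals
$$\max_y\Big\{2\langle c,A^\top y\rangle-\|A^\top y\|^2-\sigma^2\sum_t\frac{y_t^2}{x_t}\Big\}, \tag{8}$$
where $y_t=0$ whenever $x_t=0$. The expression is jointly concave in $(x,y)$, so $J$ is concave. Its partial derivatives are bounded by $\sigma^{-2}\|\Gamma\|$. Projected gradient ascent therefore reaches any inverse-polynomial additive accuracy in polynomial time.

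**Rounding.** We use Maurey's sampling argument. Draw $B$ frames independently with probabilities $x_t/B$, and let $X_t$ be their counts.

For $\Gamma=cc^\top$, the optimizer $y$ in (8) satisfies
$$\langle c,A^\top y\rangle=\|A^\top y\|^2+\sigma^2\sum_ty_t^2/x_t=J(x).$$
Set $\alpha=(1+\sigma^{-2})^{-1}$ and use $y_t'=\alpha y_tX_t/x_t$ in (8) for the design $X$. Independence of the draws and $\|a_t\|\le1$ give
$$\mathbb E\|A^\top y'\|^2\le\alpha^2\Big(\|A^\top y\|^2+\sum_ty_t^2/x_t\Big).$$
Also $\mathbb E\sum_t(y'_t)^2/X_t=\alpha^2\sum_ty_t^2/x_t$. Hence
$$\mathbb EJ(X)\ge\big(2\alpha-\alpha^2(1+\sigma^{-2})\big)J(x)=\alpha J(x). \tag{9}$$
By linearity, (9) holds for every positive semidefinite $\Gamma$.

**Estimating $\Gamma$.** Draw $m$ posterior samples and group them by their optimal set. Let $\hat p_a$ and $\hat c_a$ be the group frequencies and means, and put $\hat\Gamma=\sum_a\hat p_a\hat c_a\hat c_a^\top$.

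Since $\Sigma_a\preceq\mathbf I$,
$$\mathbb E\sum_a\hat p_a\|\hat c_a-c_a\|^2\le nN/m.$$
By (4), $\sum_ap_a\|c_a\|^2\le n$. By (1), $\|c_a\|^2\le2\log(1/p_a)$, so
$$\sum_a\mathbb E|\hat p_a-p_a|\,\|c_a\|^2\le\sum_a2\sqrt{p_a/m}\,\log(1/p_a)\le2N/\sqrt m .$$
Cauchy–Schwarz now bounds the expected trace norm of $\hat\Gamma-\Gamma$ by
$$nN/m+2n\sqrt{N/m}+2N/\sqrt m.$$
This also bounds the expected uniform error in $J$. For any $\omega>0$, we can therefore compute a fractional design with expected value at least $\max_xJ(x)-\omega$, in expected time polynomial also in $1/\omega$.

**Combining the rounds.** In each round, compute such a design and round it. Let $J_i^*$ be the fractional optimum after $i$ rounds. By (9), Lemma 3 and (6),
$$\alpha\sum_{i=0}^{R-1}(\mathbb EJ_i^*-\omega)\le2H .$$
Some $i$ therefore has $\mathbb EJ_i^*\le2H/(\alpha R)+\omega$.

Let the comparison policy use noise coordinates that our algorithm does not use. Every batch obtained by simulating it then has $J\le J_i^*$. The proof of Theorem 2, with the second bound of Theorem 1, gives
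$$q_B\le\mathbb EV_R+51\sqrt{2H/(\alpha R)+\omega}.$$
Choose $\omega=\Theta(\varepsilon^2)$ and $R=O(\alpha^{-1}\varepsilon^{-2}\log N)$ so that the last term is at most $\varepsilon/2$.

Finally, return the most frequent optimum among $\lceil16N/\varepsilon^2\rceil$ posterior samples. Their empirical distribution has expected $\ell_1$ error at most $\varepsilon/4$, so this loses at most $\varepsilon/2$ relative to the Bayes decision. ∎
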